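# RNNs Beyond Constant Metrics: Wider Contraction Conditions for Recurrent Networks and Their Assemblies

Claude

*Autonomous unpublished manuscript*

## Abstract

Contracting recurrent neural networks (RNNs) can be assembled into larger stable networks. The explicit contraction conditions in current use rely on a constant Euclidean metric or a weighted $\ell_1/\ell_\infty$ norm. We give a semidefinite condition for networks of networks that strictly contains the five weight conditions of Kozachkov, Ennis and Slotine, as well as the later conditions of Davydov et al. and Gokhale et al. It yields a closed-form test in every dimension: for activation slopes in $[0,g]$, a network is contracting if $\|gW+bI\|<1+b$ in a diagonally weighted norm, with $b=1+\sqrt2$. The echo-state condition is $b=0$, and we show that constant metrics reach exactly $b=1$. The conjecture that diagonal stability implies contraction is the limit $b\to\infty$. We disprove it for arbitrary metrics, already at $b=3.66$. Finally, for activations with slopes of both signs, we show that the diagonally scaled echo-state condition is necessary up to a factor independent of network size.

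## 1 Introduction

A brain area receives changing input from the senses and from other areas. If its response is to be reproducible, its dependence on the initial state must fade under any such input. The same holds for a recurrent module inside a larger trained model. Kozachkov, Ennis and Slotine [1] made this property, contraction, the basis of their "RNNs of RNNs". They gave five conditions on the weights of a module, and a parameterization of linear feedback between modules that preserves contraction.

They also found an obstacle. Two neurons coupled in negative feedback through their firing rates have no constant contraction metric once the coupling strength reaches 2. This motif is the basic excitatory–inhibitory loop, and it is stable under constant input at any strength [2, 3]. They left open whether the obstacle belongs to the network or only to the metric, and called for a less restrictive condition. We therefore ask: "how much feedback can a network tolerate when the metric is allowed to vary?"

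### 1.1 Certificates of Contraction

Contraction analysis [4] has been applied to RNNs along two lines. Davydov, Proskurnikov and Bullo [5] found the optimal conditions in weighted $\ell_1$ and $\ell_\infty$ norms. In Euclidean metrics, Centorrino et al. [6] found optimal rates for symmetric weights. Gokhale et al. [7, 8] then treated general weights by a linear matrix inequality (LMI), a form of the circle criterion. The conditions of [5] and [7, 8] are the strongest explicit ones we know of. For constant inputs, Retnaraj et al. [9] recently proved that diagonal stability suffices for firing-rate networks with unequal leaks. They list incremental stability under time-varying inputs as a next step.

Non-quadratic Lyapunov functions are in principle exact for problems of this kind [10], and can be sought numerically for a given small system [11]. Our aim is a condition that is explicit at every network size. We make three contributions:

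- A contraction condition for networks of networks that strictly contains those of [1, 5, 7, 8] for the model below, together with a closed-form special case that no constant metric can prove.
- A disproof of the diagonal stability conjecture discussed in [1], with the exact contraction threshold of the two-neuron loop.
- A dimension-free converse to the singular value condition of [1] for non-monotone activations.

## 2 Model of Interacting Networks

We stack all modules into one state $x\in\mathbb R^n$ and measure time in units of the time constant:

$$\dot x=-x+W\phi(x)+Lx+u(t).\tag{1}$$

The input $u$ is continuous. The activation $\phi$ acts entrywise and, except in Theorem 5, has difference quotients in $[0,g]$. In [1], $W$ is block diagonal and $L$ holds the linear connections between modules. We also allow off-diagonal blocks in $W$, so that modules can communicate through firing rates. A *single RNN* is the case $L=0$.

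We call (1) *contracting* if there are $C,\beta>0$, independent of $u$, such that any two trajectories with the same input satisfy

$$\|x(t)-\tilde x(t)\|\le Ce^{-\beta(t-s)}\|x(s)-\tilde x(s)\|\qquad(t\ge s).$$

Appendix A relates this to the definition by metrics. Let $\mathcal D$ be the set of diagonal matrices with entries in $[0,1]$. The difference $\xi=x-\tilde x$ obeys

$$\dot\xi=-\xi+w,\qquad w=L\xi+gWv,\qquad v=D(t)\xi,\qquad D(t)\in\mathcal D.\tag{2}$$

We write $\|A\|_P=\|P^{1/2}AP^{-1/2}\|$ for the weighted spectral norm and $|\cdot|$ for the entrywise absolute value. The matrix $\lceil A\rceil$ has the same diagonal as $A$ and off-diagonal entries $|A_{ij}|$.

The Euclidean condition of [7, 8] asks for $M_0\succ0$ and diagonal $Q\succ0$ such that, with $w=L\xi+gWv$,

$$2\xi^TM_0(w-\xi)+2v^TQ(\xi-v)<0\qquad\text{for all }(\xi,v)\ne0.\tag{LMI}$$

The non-Euclidean condition of [5], for a single RNN, is

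$$g\lceil W\rceil-I\ \text{ is Hurwitz}.\tag{Met}$$

### 2.1 One Filter per Neuron Enlarges the Set of Certified Assemblies

Condition (LMI) uses only the inequality $v_i(\xi_i-v_i)\ge0$, and only its time average matters. But $v_i$ must also vanish whenever $\xi_i$ does, which limits how far the two signals can shift in phase. To use this fact we attach a filter $\dot y_i=-y_i+v_i$ to each neuron. The filters appear only in the analysis.

Throughout the paper,

$$a=1+\sqrt2,\qquad\text{so that}\qquad a^2=2a+1,\quad(1+a)^2=2a^2.$$

For diagonal $P$, define

$$\Pi_P(y,\xi)=\xi^TP\xi+2a\,y^TP\xi-a^2\,y^TPy.$$

**Theorem 1 (Filtered Network of Networks).** *Let $M\succeq0$ be $2n\times2n$, let $P\succeq0$ be diagonal, and let $N$ be symmetric with nonnegative entries. Let $E(\xi,v)=\xi^TE_1\xi+\xi^TE_2v+v^TE_3v$ with $E_1,E_2,E_3$ diagonal. Suppose that*

$$2\begin{bmatrix}\xi\\y\end{bmatrix}^TM\begin{bmatrix}w-\xi\\v-y\end{bmatrix}+2a\,\Pi_P(y,\xi)+\Pi_P(v,w)+E(\xi,v)<0\tag{3}$$

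*whenever $(\xi,y)\neq0$, $v=D\xi$ with $D\in\mathcal D$, and $w=L\xi+gWv$. Suppose also that*

$$2p^TN\big((\lceil L\rceil-I)p+g\lceil W\rceil q\big)\le E(p,q)\tag{4}$$

*whenever $0\le q\le p$ entrywise. Then (1) is contracting.*

To check the hypotheses efficiently, require (3) for all nonzero $(\xi,y,v)$, and require (4) coefficient by coefficient as a polynomial in $(q,p-q)$. We call this the *semidefinite form* of the theorem. It consists of two LMIs, of sizes $3n$ and $2n$, and $O(n^2)$ linear inequalities.

**Proposition 1 (Earlier Conditions).** *The semidefinite form is feasible with $P=0$ whenever (LMI) or (Met) holds, and in particular under each of Theorems 1–5 of [1]. Theorem 1 also covers every constant metric valid for all slopes in $[0,g]$, including the metrics of the feedback combinations in [1].*

The terms containing $P$ are the new ingredient. They come from an inequality for one neuron (Lemma 1), and the next section shows that they make the inclusion strict.

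The framework is that of integral quadratic constraints [12], with a piecewise quadratic storage function [13]. The circle criterion has been strengthened before in the absolute stability literature [14], including by enlarging the state [15]. Summing a special function of two variables to obtain a dimension-free bound follows Burkholder [16]. To our knowledge, Lemma 1 and the weight conditions drawn from it are new.

## 3 Ways to Achieve Contraction Without a Constant Metric

We now take $L=0$. All proofs are in Appendix B.

**Theorem 2 (Shifted Singular Value Restricted Weights).** *If there is a positive diagonal $P$ such that*

$$\big\|gW+(1+\sqrt2)I\big\|_P<2+\sqrt2,$$

*then the semidefinite form of Theorem 1 is feasible and the RNN is contracting. If $\|gW+a\lambda I\|_P<(1+a)\lambda$ for some $\lambda\in(0,1)$, the rate is at least $1-\lambda$.*

To place this result, consider for $b\ge0$ the condition

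$$\|gW+bI\|_P<1+b\quad\text{for some positive diagonal }P.\tag{$S_b$}$$

By the triangle inequality, it admits more matrices as $b$ grows. The case $b=0$ is Theorem 5 of [1], the continuous-time echo-state condition. Theorem 2 is the case $b=1+\sqrt2$.

**Theorem 3 (Limit of Constant Metrics).**

1. *Condition $(S_1)$ implies (LMI). For every $b>1$, some $2\times2$ matrix satisfies $(S_b)$, violates (Met), and admits no constant contraction metric when $\phi$ is ReLU or tanh.*
2. *Let $W$ be any antisymmetric matrix of any size. Then (Met) requires $g\|W\|<1$ and (LMI) requires $g\|W\|<2$. Theorem 2 applies whenever $g\|W\|<1+\sqrt2$.*

Thus the certified gain increases for every nonzero antisymmetric connectivity.

Theorem 2 is also easy to enforce during training. The weights it admits are exactly

$$W=g^{-1}\Phi^{-1}\big((1+a)U\Sigma V^T-aI\big)\Phi,$$

where $\Phi$ is positive diagonal, $U$ and $V$ are orthogonal, and $\Sigma$ is diagonal with entries in $[0,1)$. This is an affine modification of the SVD parameterization in [1], with the same number of parameters.

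The feedback combination in [1] requires linear connections. Theorem 2 gives one for connections that pass through the activation.

**Corollary 1 (Nonlinear Negative Feedback).** *Suppose the modules satisfy $g\|W_i\|_{P_i}\le\rho<1$ with each $P_i$ positive diagonal, and put $P=\mathrm{BlockDiag}(P_i)$. If*

$$PH+H^TP\preceq0\qquad\text{and}\qquad g^2\|H\|_P^2<(1-\rho)(3+2\sqrt2-\rho),$$

*then the assembly with $W=\mathrm{BlockDiag}(W_i)+H$ is contracting.*

### 3.1 Does Diagonal Stability Imply Contraction?

With $A=gW-I$, condition $(S_b)$ reads

$$PA+A^TP+\frac{A^TPA}{1+b}\prec0.$$

So it holds for some finite $b$ exactly when $gW-I$ is diagonally stable. Section 3.1 of [1] records the conjecture, attributed there to [17], that this implies contraction.

Theorem 7 of [1] excludes constant metrics for

$$W=c\,\Omega,\qquad\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad c\ge2,\quad g=1.$$

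Proposition 9 of [7] revisits this example, with a proof for weighted Euclidean norms. Neither argument addresses metrics that depend on state or time. The next theorem settles the example. Put

$$\Gamma(c)=\tfrac12\log(1+c^2)-1-\tfrac1c\arctan\tfrac1c.$$

This function is strictly increasing on $(0,\infty)$ and has a unique zero $c_*=2.883\ldots$

**Theorem 4 (Exact Threshold for the Two-Neuron Loop).** *Let $\phi$ be ReLU or tanh, and let $W=c\,\Omega$ with $c>0$. The RNN is contracting if and only if $c<c_*$, and then it has rate $1-c/c_*$. If $c>c_*$, some continuous periodic input produces a periodic trajectory with a Floquet multiplier of modulus greater than one.*

Since $c\,\Omega-I$ is diagonally stable for every $c$, the conjecture is false. It remains false if the metric may depend on state, time and input. The instability is a parametric resonance, in which the input turns the two neurons on and off in step with the rotation. The proof follows the classical method of most destabilizing switching for planar systems [18].

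The matrix $c\,\Omega$ satisfies $(S_b)$ when $c^2<1+2b$. Let $b_*$ be the supremum of those $b$ for which $(S_b)$ implies contraction in all dimensions. Theorems 2 and 4 give

$$2.414\ldots=1+\sqrt2\ \le\ b_*\ \le\ \frac{c_*^2-1}{2}=3.657\ldots$$

| Shift $b$ | Does $(S_b)$ imply contraction? |
|---|---|
| $0$ | Yes, by [1] |
| $1$ | Yes, by (LMI) [7, 8]; the limit of constant metrics |
| $1+\sqrt2$ | **Yes, by Theorem 2** |
| $3.66$ and above | **No, by Theorem 4** |

### 3.2 How Much Can Be Gained Without Monotonicity?

The condition $g\|W\|_P<1$ suffices for every $g$-Lipschitz activation. For monotone activations it can be conservative by an arbitrary factor, as $W=-kI$ shows. This cannot happen when the slope takes both signs, as it does for GELU and SiLU.

**Theorem 5 (Dimension-Free Converse).** *Let $\phi$ be Lipschitz, and suppose $\phi'$ takes a value at least $\gamma>0$ and a value at most $-\gamma$. If the RNN is contracting, then $\gamma\|W\|_P<100$ for some positive diagonal $P$.*

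For $\phi=\sin$, for example, the scaled singular value determines the critical gain within a factor of 100 at every network size. We have not optimized this constant.

Dimension-free converses are known if one assumes a constant metric [19], or allows gains with memory [20]. Theorem 5 assumes neither. Its last step uses Krivine's inequality to pass from a lattice norm to a weighted Euclidean norm, as in the change-of-density theorem of Johnson and Jones [21].

## 4 Discussion

The obstacle found in [1] comes partly from the metric and partly from the network. The two-neuron loop keeps contracting between strengths 2 and $c_*$, and the range up to $1+\sqrt2$ is safe for antisymmetric networks of any size. Beyond $c_*$, a circuit that is stable under every constant input can be destabilized by a rhythmic one. This matters in multi-area models, where the input to one area is the activity of another.

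Several questions remain. We have bounded $b_*$ but not determined it, and further filters per neuron may raise the lower bound. Modules certified only by Theorem 2 do not inherit the guarantee of [1] for arbitrarily strong linear feedback, so such assemblies must be checked with Theorem 1. We have not compared Theorem 1 with the general frequency criteria of [14, 15]. Finally, our results concern continuous time, and we have not tested whether the larger weight set improves trained models.

## A Background on Metrics and Inputs

### A.1 Recovering a Metric

Our positive results prove uniform exponential decay for all solutions of (2). When $\phi$ is $C^1$, these include the solutions of the variational equation. Let $\Psi(s,t)$ be its propagator along the trajectory through $(x,t)$, and let $J$ be the Jacobian. The standard converse construction [4],

$$\mathcal M(x,t)=\int_t^\infty\Psi(s,t)^T\Psi(s,t)\,ds,$$

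satisfies $\dot{\mathcal M}+\mathcal MJ+J^T\mathcal M=-I$ along trajectories. It is bounded above by the decay estimate, and uniformly positive definite because $J$ is bounded. So it is a contraction metric in the sense of [1, 4].

In the other direction, any uniformly positive definite contraction metric forces solutions of the variational equation to decay. A Floquet multiplier outside the unit circle therefore excludes all such metrics.

### A.2 Inputs Can Impose Any Schedule of Slopes

**Lemma A.** *Let $L=0$ and let $\phi$ be Lipschitz. Let $D(t)$ be diagonal and piecewise constant on $[0,T]$, with diagonal entries in the closure of the set of values of $\phi'$. Let $\Psi$ be the propagator of $\dot\xi=(WD(t)-I)\xi$ over $[0,T]$. Then there are continuous $T$-periodic inputs, with $T$-periodic trajectories $x$, for which the time-$T$ map is differentiable at $x(0)$ with derivative arbitrarily close to $\Psi$. In particular, contraction implies $\|\Psi\|\le Ce^{-\beta T}$.*

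*Proof.* For each neuron and each time interval, choose a point where $\phi'$ exists and is close to the prescribed slope. Let $x_i$ be a periodic $C^1$ function that rests at these points and moves between them on short open intervals, with nonzero speed. Set $u=\dot x+x-W\phi(x)$. Then $\phi'(x_i(t))$ exists for almost every $t$ and is as close as we wish to $D_{ii}$ in $L^1$.

The difference from another trajectory $\tilde x$ solves the same linear equation with difference quotients of $\phi$ in place of $D$. (Use $\phi'(x_i)$ where $\tilde x_i=x_i$.) As $\tilde x(0)\to x(0)$, these quotients converge boundedly and almost everywhere to $\phi'(x_i(t))$. By Grönwall's inequality, propagators depend continuously on their coefficients in $L^1$. This gives both the differentiability and the approximation. ∎

## B Proofs of the Results

In B.1–B.6 we take $g=1$, replacing $(\phi,W)$ by $(\phi/g,gW)$.

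### B.1 An Inequality for One Neuron

Write $\Pi(y,\xi)=\xi^2+2ay\xi-a^2y^2$ for the scalar form.

**Lemma 1.** *There is a $C^1$ function $F:\mathbb R^2\to[0,\infty)$, homogeneous of degree two, such that*

$$F_y(y,\xi)\,(v-y)+F_\xi(y,\xi)\,(w-\xi)\le2a\,\Pi(y,\xi)+\Pi(v,w)\tag{5}$$

*for all real $y,\xi,w$ and all $v$ between $0$ and $\xi$.*

The function has four quadratic pieces. Two solve the Riccati equation of a neuron with slope one, and two solve that of a neuron with slope zero. At $a=1+\sqrt2$ they join with matching gradients.

*Proof.* **Construction.** Put $e=\xi-y$ and $s=\xi+ay$. Then

$$\Pi(y,\xi)=e^2+2(1+a)ye=s^2-2a^2y^2.\tag{6}$$

Define

$$A_k=(1+a)(a^2y^2+2ye)+ke^2,\qquad B_l=2a^3y^2+ls^2.$$

With $r=\xi/y$, set

$$F=\begin{cases}A_2,&r\ge1,\ \text{ or }r\le-2a,\ \text{ or }y=0,\\A_{2+2a},&0\le r\le1,\\B_{1-a},&-a\le r\le0,\\B_{1+a},&-2a\le r\le-a.\end{cases}$$

Expanding with $a^2=2a+1$ gives

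$$A_{2+2a}-A_2=2a(\xi-y)^2,\qquad A_{2+2a}-B_{1-a}=(3a+1)\xi^2,$$

$$B_{1+a}-B_{1-a}=2a(\xi+ay)^2,\qquad B_{1+a}-A_2=(a-1)(\xi+2ay)^2.$$

Adjacent pieces differ by a multiple of a square that vanishes on their common boundary. Hence $F$ is $C^1$.

The form $A_2$ is positive definite because $(1+a)^2<2a^2(1+a)$, and $A_{2+2a}\ge A_2$. On the two $B$ sectors we have $|s|\le a|y|$, so $F\ge(a^3+a^2)y^2$. Hence $F\ge0$.

**Reduction to two slopes.** Let $G(v)$ be the minimum over $w$ of the right side of (5) minus the left side. Using Euler's identity $yF_y+\xi F_\xi=2F$ and completing the square,

$$G(v)=2a\,\Pi(y,\xi)+2F-\tfrac14F_\xi^2-(F_y-aF_\xi)v-2a^2v^2.\tag{7}$$

This is concave in $v$. It suffices to show that $G(0)\ge0$ and $G(\xi)\ge0$.

**The $B$ sectors.** Here $F_\xi=2ls$ and $F_y-aF_\xi=4a^3y$. Since $(l-1)^2=a^2=2a+1$, equations (6) and (7) give

$$G(0)=(2a+2l-l^2)s^2=0,\qquad G(\xi)=-2a^2\xi(\xi+2ay).$$

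The last expression is nonnegative for $-2a\le r\le0$.

**The $A$ sectors.** Put $j=1+a-k$. For both values of $k$ we have $(j+1)^2=a^2$, that is, $j^2=2a-2j$. The derivatives are

$$F_y=4a(1+a)y+2je,\qquad F_\xi=2(1+a)y+2ke.$$

Take $v=\xi$ and put $f=w-\xi$. By (6), $\Pi(\xi,w)=f^2+2(1+a)(y+e)f$. The right side of (5) minus the left side is therefore

$$f^2+2jef+(2a-2j)e^2=(f+je)^2.$$

So $G(\xi)=0$. Equation (7) now gives

$$G(0)=\xi\,(F_y-aF_\xi+2a^2\xi)=\begin{cases}2a\,\xi(\xi+2ay),&k=2,\\2a\,\xi(\xi+2ay)+4a(1+a)\,\xi(y-\xi),&k=2+2a.\end{cases}$$

The first expression is nonnegative unless $-2a<r<0$. The second is nonnegative for $0\le r\le1$. ∎

### B.2 Proof of Theorem 1

Let $\xi$ solve (2). Let $\dot y=-y+v$, with $y=0$ at the initial time, and put $z=(\xi,y)$.

By compactness and homogeneity, the left side of (3) is at most $-2\epsilon\|z\|^2$ for some $\epsilon>0$. After adding a small multiple of the identity to $M$, we may assume that $M\succ0$ and that the bound is $-\epsilon\|z\|^2$. Define

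$$V=z^TMz+\sum_iP_{ii}F(y_i,\xi_i)+|\xi|^TN|\xi|.$$

Then $c_1\|z\|^2\le V\le c_2\|z\|^2$ for constants $c_1,c_2>0$, and $V$ is absolutely continuous in time.

The derivative of the first term is the first term of (3). By Lemma 1, the derivative of the second is at most $2a\Pi_P(y,\xi)+\Pi_P(v,w)$.

For the third term, note that $\operatorname{sgn}(\xi_i)v_i=|v_i|$. So, entrywise and almost everywhere,

$$\frac d{dt}|\xi|\le(\lceil L\rceil-I)|\xi|+\lceil W\rceil|v|.$$

Since $N|\xi|\ge0$, condition (4) bounds the derivative of the third term by $E(|\xi|,|v|)$. This equals $E(\xi,v)$, because $\xi_iv_i\ge0$.

Adding the three bounds gives $\dot V\le-\epsilon\|z\|^2\le-(\epsilon/c_2)V$. None of the constants depends on $D(\cdot)$, so (1) is contracting. ∎

### B.3 Proof of Proposition 1

Take $P=0$ throughout. We use the identity $2y^T(v-y)=\|v\|^2-\|y\|^2-\|v-y\|^2$.

Under (LMI), take $N=0$, $E=2v^TQ(\xi-v)$ and $M=\mathrm{BlockDiag}(M_0,\delta I)$ with $\delta>0$ small. Then (3) holds for all nonzero $(\xi,y,v)$, and (4) holds coefficientwise. For a general constant metric $M_0$, the same $M$ with $N=0$ and $E=0$ satisfies Theorem 1.

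Under (Met), the Perron–Frobenius theorem gives a positive vector $\eta$ with $\eta^T(\lceil W\rceil-I)<0$ entrywise. With $N=\eta\eta^T$, the left side of (4) is

$$2\big(\eta^Tq+\eta^T(p-q)\big)\big(\eta^T(\lceil W\rceil-I)q-\eta^T(p-q)\big).$$

All its coefficients in $(q,p-q)$ are strictly negative. So (4) holds coefficientwise with $E=-\delta(\|\xi\|^2+\|v\|^2)$ for small $\delta>0$. With $M=\mathrm{BlockDiag}(0,\delta I)$, the left side of (3) is $-\delta(\|\xi\|^2+\|y\|^2+\|v-y\|^2)$.

It remains to place the five conditions of [1].

- *Absolute value condition.* It supplies a Hurwitz Metzler matrix that dominates $\lceil W\rceil-I$ entrywise. This gives (Met).
- *Symmetric $W\prec I$.* Take $Q=I$ and $M_0=(2I-W)^{-1}\prec I$. The form in (LMI) becomes $-2(\xi-v)^TM_0(\xi-v)-2v^T(I-M_0)v$.
- *Product condition.* Here $W$ is similar to a negative definite symmetric matrix by a positive diagonal change of variables, which preserves (LMI).
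- *Triangular condition.* Here $\lceil W\rceil$ and $W$ have the same eigenvalues. This gives (Met).
- *Singular value condition.* This is $(S_0)$, which implies $(S_1)$ and hence (LMI), as shown in B.5. ∎

### B.4 Proof of Theorem 2 and Corollary 1

Since $(1+a)^2=2a^2$, the hypothesis gives $\epsilon>0$ such that

$$\Pi_P(v,Wv)=\|P^{1/2}(W+aI)v\|^2-(1+a)^2\|P^{1/2}v\|^2\le-\epsilon\|v\|^2\quad\text{for all }v.$$

Put $\zeta=\xi-Wy$. Take $N=0$ and $E=0$, and let $M$ be the matrix of the form $\kappa\|\zeta\|^2$. Because $(w-\xi)-W(v-y)=-\zeta$, the left side of (3) equals

$$-2\kappa\|\zeta\|^2+2a\,\Pi_P(y,Wy+\zeta)+\Pi_P(v,Wv).$$

For a constant $C_1$ independent of $\kappa$, this is at most

$$-(2\kappa-C_1)\|\zeta\|^2+C_1\|\zeta\|\|y\|-2a\epsilon\|y\|^2-\epsilon\|v\|^2.$$

For large $\kappa$ this is negative for all nonzero $(\zeta,y,v)$. So the semidefinite form is feasible.

For the rate, observe that $e^{(1-\lambda)t}\xi(t)$, viewed as a function of $\lambda t$, solves (2) with weights $W/\lambda$. Those weights satisfy the first hypothesis.

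For the corollary, $PH+H^TP\preceq0$ gives $\|H+aI\|_P^2\le a^2+\|H\|_P^2$. By assumption this is less than

$$a^2+(1-\rho)(1+2a-\rho)=(1+a-\rho)^2.$$

Hence $\|W+aI\|_P\le\rho+\|H+aI\|_P<1+a$. ∎

### B.5 Proof of Theorem 3

**Part 1.** With $M_0=Q=P$, the form in (LMI) is

$$-2\xi^TP\xi+2\xi^TP(W+I)v-2v^TPv.$$

It is negative definite when $\|W+I\|_P<2$.

Now let $b>1$. Choose $0<\epsilon<\min\{1,2(b-1)\}$ and put $W=(1-\epsilon)I+2\sqrt\epsilon\,\Omega$. Then

$$\|W+bI\|^2=(1+b-\epsilon)^2+4\epsilon<(1+b)^2,$$

so $(S_b)$ holds. Condition (Met) fails, because $\lceil W\rceil-I$ has the eigenvalue $2\sqrt\epsilon-\epsilon>0$.

Suppose $M_0$ is a constant contraction metric. By continuity and convexity, $M_0(WD-I)$ has negative definite symmetric part for every $D\in\mathcal D$. Conjugation by $\Omega$ fixes $W$ and maps $\mathcal D$ onto itself, so $\Omega^TM_0\Omega$ has the same property. So does the sum $M_0+\Omega^TM_0\Omega=(\operatorname{tr}M_0)I$. But for $D=\operatorname{diag}(1,0)$, the symmetric part of $WD-I$ is

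$$\begin{bmatrix}-\epsilon&\sqrt\epsilon\\\sqrt\epsilon&-1\end{bmatrix},$$

which is singular. This is a contradiction.

**Part 2.** Let $\omega=\|W\|$, and choose a complex eigenvector $q$ with $Wq=i\omega q$. The matrix $\lceil W\rceil=|W|$ has Perron root at least $\omega$, so (Met) forces $\omega<1$.

Next put $z=(1+i)\sqrt{\omega/2}$, so that $z^2=i\omega$. The Hermitian extension of the form in (LMI), evaluated at $(\xi,v)=(zq,q)$, equals

$$2(\operatorname{Re}z-1)\big(|z|^2q^*M_0q+q^*Qq\big).$$

So (LMI) forces $\operatorname{Re}z<1$, that is, $\omega<2$.

Finally, $\|W+aI\|^2=\omega^2+a^2$. This is less than $(1+a)^2=2a^2$ when $\omega<a$. ∎

### B.6 Proof of Theorem 4

**Contraction for $c<c_*$.** Let $\theta$ be the polar angle of a nonzero solution of (2), with $D=\operatorname{diag}(d_1,d_2)$. Then

$$\dot\theta=c(d_1\cos^2\theta+d_2\sin^2\theta),\qquad\frac d{dt}\log\|\xi\|=-1+c(d_1-d_2)\sin\theta\cos\theta.$$

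Define a continuous function $h$ of period $\pi/2$ by

$$h(\theta)=-\frac1c+\max\Big\{0,\ s-\frac{s^2}c\Big\},\qquad s=\tan\theta,\quad0\le\theta<\frac\pi2.$$

We claim that $\frac d{dt}\log\|\xi\|\le h(\theta)\dot\theta$. A quarter turn exchanges the roles of $d_1$ and $d_2$, so we may assume $0\le\theta<\pi/2$. The claim then reads

$$d_1(s-h)-d_2s(1+hs)\le\frac{1+s^2}c.$$

This is affine in $(d_1,d_2)$, so it suffices to check the four vertices. At $(0,0)$ it is trivial. At $(1,0)$ it follows from $h\ge s-(1+s^2)/c$. At $(0,1)$ and $(1,1)$ it follows from $h\ge-1/c$.

Integration gives

$$\int_0^{\pi/2}h\,d\theta=-\frac\pi{2c}+\frac12\log(1+c^2)-\frac{c-\arctan c}c=\Gamma(c).$$

At $c=c_*$ the primitive of $h$ is therefore bounded, and all solutions satisfy $\|\xi(t)\|\le C\|\xi(0)\|$ with a single constant $C$. For $c<c_*$, the rescaling in B.4 with $\lambda=c/c_*$ gives decay at rate $1-c/c_*$.

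**Failure for $c\ge c_*$.** Start at $\xi=(1,0)$ and use $D=\operatorname{diag}(1,0)$ for time 1. This leads to $e^{-1}(1,c)$. Then use $D=I$ for time $c^{-1}\arctan(1/c)$, which leads to $e^{\Gamma(c)}(0,1)$. Repeating both steps with $\operatorname{diag}(0,1)$ in place of $\operatorname{diag}(1,0)$ leads to $-e^{2\Gamma(c)}(1,0)$.

The propagator of this schedule thus has the eigenvalue $-e^{2\Gamma(c)}$, of modulus at least one. Lemma A, applied to many repetitions of the schedule, rules out contraction. If $c>c_*$ the modulus exceeds one. Lemma A and continuity of eigenvalues then give the required periodic trajectory. ∎

### B.7 Proof of Theorem 5

We use two standard facts about norms on $\mathbb R^n$.

- Call $(p,x)$ a *dual pair* if $x$ has norm one, $p$ has dual norm one, and $p^Tx=1$. Then $e^{tA}$ has norm at most $e^{\mu t}$ for all $t\ge0$ if and only if $p^TAx\le\mu$ for all dual pairs (Lumer–Phillips).
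- If a norm $\|\cdot\|_\bullet$ is invariant under sign changes of coordinates, then Krivine's inequality [22, Theorem 1.f.14] holds for every matrix $W$ and all vectors $x_k$:
$$\Big\|\Big(\sum_k(Wx_k)^2\Big)^{1/2}\Big\|_\bullet\le K_G\|W\|_\bullet\Big\|\Big(\sum_kx_k^2\Big)^{1/2}\Big\|_\bullet.$$
Squares and roots are entrywise, and the Grothendieck constant satisfies $K_G<1.783$ [23].

Rescale so that $\gamma=1$. Let $\mathcal D_\pm$ be the set of diagonal matrices with entries in $[-1,1]$.

**Step 1: an adapted norm.** Define $\|\xi\|_\circ=\sup\|\Psi\xi\|$, where $\Psi$ ranges over the identity and all propagators in Lemma A. By that lemma the supremum is finite, so this is a norm, and it dominates the Euclidean norm. In it, $e^{t(WD-I)}$ is nonexpansive for $t\geq 0$ whenever the diagonal entries of $D$ are slopes of $\phi$. The Lie product formula extends this to convex combinations of such $D$, which include $\mathcal D_\pm$. As $\mathcal D_\pm=-\mathcal D_\pm$,

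$$\|e^{tWD}\|_\circ\le e^{|t|}\qquad(t\in\mathbb R,\ D\in\mathcal D_\pm).\tag{8}$$

Let $K=\max_{D\in\mathcal D_\pm}\|WD\|_\circ$, attained at $T=WD_0$. We will show that $K<56$. Suppose instead that $K\ge56$, and fix a dual pair $(p,x)$.

**Step 2: commutators.** For $S=WD$ with $D\in\mathcal D_\pm$, put

$$f(t)=p^Te^{tS}e^{tT}e^{-tS}e^{-tT}x.$$

Then $f(0)=1$ and $f''(0)=2p^T(ST-TS)x$. By (8), $|f(t)|\le e^{4|t|}$ and $|f^{(4)}(t)|\le(4K)^4e^{4|t|}$. Apply Taylor's theorem to $(f(t)+f(-t))/2$ at $t=1/(7K)$, where $4t\le1/98$. This gives

$$p^T(ST-TS)x\le\frac{e^{4t}-1}{t^2}+\frac{32}3K^4t^2e^{4t}\le0.723\,K^2.\tag{9}$$

**Step 3: the square of $T$.** Put $r=W^Tp$, $r'=W^TT^Tp$ and $x'=Tx$. We have the three bounds $p^TSx\le1$, $p^TTSTx\le K^3$ and (9). Maximizing each over $D$ gives

$$\sum_i|r_ix_i|\le1,\qquad\sum_i|r_i'x_i'|\le K^3,\qquad\sum_i|r_ix_i'-r_i'x_i|\le0.723\,K^2.$$

Also $2p^TT^2x=\sum_i(D_0)_{ii}(r_ix_i'+r_i'x_i)$, and

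$$(r_ix_i'+r_i'x_i)^2=(r_ix_i'-r_i'x_i)^2+4(r_ix_i)(r_i'x_i').$$

Taking square roots and applying Cauchy–Schwarz,

$$2|p^TT^2x|\le0.723\,K^2+2K^{3/2}\le K^2.$$

This holds for every dual pair, so $\|e^{-T^2/K^2}\|_\circ\le e^{1/2}$.

**Step 4: Gaussian averaging.** Let $Z$ be a standard normal variable and put $\sigma=\sqrt2/K$. Then

$$\sigma T=e^{-\sigma^2T^2/2}\,\mathbb E\big[Ze^{\sigma ZT}\big].$$

Taking norms, and using (8) and $\sigma\le\sqrt2/56$,

$$\sqrt2\le e^{1/2}\,\mathbb E\big[|Z|e^{\sigma|Z|}\big]\le e^{1/2}\Big(\sqrt{2/\pi}+2\sigma e^{\sigma^2/2}\Big)<0.85\,e^{1/2}<1.41.$$

This contradiction proves that $K<56$.

**Step 5: a diagonal metric.** Put $\epsilon=56-K$ and define

$$\|\xi\|_\bullet=\max_{D\in\mathcal D_\pm}\|WD\xi\|_\circ+\epsilon\|\xi\|.$$

This norm is invariant under sign changes, and

$$\|W\xi\|_\bullet\le(K+\epsilon)\|W\xi\|_\circ\le56\|\xi\|_\bullet.$$

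Suppose no positive diagonal $P$ satisfies $W^TPW-100^2P\prec0$. Then the convex cone of matrices $W^TPW-100^2P$ can be separated from the open cone of negative definite matrices. This gives a nonzero $X\succeq0$ with $(WXW^T)_{ii}\ge100^2X_{ii}$ for all $i$. Write $X=\sum_kx_kx_k^T$. Entrywise,

$$\Big(\sum_k(Wx_k)^2\Big)^{1/2}\ge100\Big(\sum_kx_k^2\Big)^{1/2}.$$

Sign-invariant norms are monotone on nonnegative vectors. Krivine's inequality therefore gives $100\le56K_G<99.9$, a contradiction. ∎
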